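# Sharp limits on synthesizing multi-party data from private distance correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vepakomma, Pushpita and Raskar (2021) proposed using privately measured distance correlations to seed a Gaussian copula for data synthesis. We determine how well this proposal, or any replacement with low-dimensional output, can reproduce those correlations. If the copula keeps the true margins, every seed can have error arbitrarily close to the trivial value $1/2$. With Gaussian margins, a different seed always has error at most $0.182$. With $d$ coordinates per party, the error is at most $\alpha+O(1/d)$, where

$$\alpha=\frac{2-\sqrt2}{4}=0.1464\ldots$$

Our main result is that this constant is optimal. There are $D$-dimensional Gaussian data for which every synthetic distribution of dimension $o(D)$ has error at least $\alpha-o(1)$. The lower bounds need no privacy constraint, so they hold at every privacy level.

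## 1 Introduction

Suppose that $m$ parties hold attributes $X_1,\dots,X_m$ of the same individuals. Let $R_{ij}(X)\in[0,1]$ be the distance correlation of $X_i$ and $X_j$. A synthesizer outputs the joint law of substitutes $Y_1,\dots,Y_m$, and its error is

$$\operatorname{err}(X,Y)=\max_{i,j}|R_{ij}(X)-R_{ij}(Y)|.$$

**Problem statement:** What error can be guaranteed by a Gaussian copula seeded with private distance correlations? How much better can an arbitrary synthesizer do with $d$ coordinates per party?

### 1.1 Motivation

Vepakomma et al. (2021) estimate distance correlation from noisy low-dimensional projections. They name data synthesis as an application and suggest that these estimates make better copula seeds than linear correlations. We study that application, and ask what error remains even when the estimates are perfect.

#### 1.1.1 Earlier work on reproducing dependence

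1. **Private synthesis with copulas.** Li et al. (2014) and Asghar et al. (2021) combine private margins with a private correlation matrix. For Spearman's rho and continuous margins, seeding with the measured matrix loses less than $0.019$, because a Gaussian copula turns $\rho$ into $(6/\pi)\arcsin(\rho/2)$.

2. **Attainable correlation matrices.** Gaussian copulas do not reach every attainable rank correlation matrix. See Ghosh and Henderson (2002), Wang et al. (2019) and, for Kendall's tau, arXiv:2612.47577. Hofert and Koike (2019) treat other measures of concordance. We know of no earlier error bound for synthesis from distance correlations.

3. **Compressing positive semidefinite matrices.** Squared distance correlations are inner products of positive semidefinite (PSD) operators. Representing such inner products exactly can require large matrices (Gribling et al., 2017; Prakash et al., 2018). Stark and Harrow (2016) and Abbasi et al. (2020) compress them approximately, with bounds that grow with the traces. Harrow et al. (2011) limit compression by quantum channels. Our lower bound allows arbitrary re-encodings and identifies the optimal error.

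### 1.2 Contributions

1. We give a synthesizer with error at most $\alpha+O(1/d)$ for any number of parties and any input dimensions. It only post-processes the estimated correlations (Theorem 1).
2. We prove that beating $\alpha$ by any fixed amount requires an output dimension proportional to the input dimension (Theorem 2).
3. We show that scalar attributes already force error $\alpha$ if the output margins are fixed in advance (Theorem 3). They force error $1/2$ for a Gaussian copula with the true margins (Theorem 4).

## 2 Preliminaries

All attributes, real or synthetic, are nonconstant and have finite means. We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, and $C$ for absolute constants that may change between lines. Throughout,

$$\beta=1-\alpha,\qquad \theta=(\beta-\alpha)/\alpha,\qquad t=16\alpha^2 .$$

The constant $\alpha$ is the smaller root of $8\alpha\beta=1$.

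**Distance correlation** (Székely et al., 2007). Let $X'$ be an independent copy of $X$. Let $a_X$ be the kernel $-|X-X'|$ after double centering, so that its conditional mean given either argument is zero. Let $A_X$ be the operator with this kernel on $L^2$ of the underlying probability space. Then

$$\Omega(X_i,X_j)=\mathbb E\,a_{X_i}a_{X_j}=\operatorname{tr}(A_{X_i}A_{X_j}),\qquad
S_{ij}:=R_{ij}^2=\frac{\operatorname{tr}(A_{X_i}A_{X_j})}{|A_{X_i}|\,|A_{X_j}|}.$$

Translating or rescaling an attribute leaves $R$ unchanged. We call

$$\operatorname{tr}A_X/|A_X|=\mathbb E|X-X'|/\Omega(X,X)^{1/2}$$

the *spread* of $X$.

**Random projections.** We use the identity behind the projected estimator of Huang and Huo (2017). If $g$ is standard Gaussian, then

$$|x-x'|=\sqrt{\pi/2}\;\mathbb E_g\int(\mathbf 1_{g\cdot x>z}-\mathbf 1_{g\cdot x'>z})^2\,dz .$$

Double centering gives

$$A_X=\sqrt{2\pi}\;\mathbb E_g\int f_{g,z}\otimes f_{g,z}\,dz,\qquad f_{g,z}=\mathbf 1_{g\cdot X>z}-\mathbb P(g\cdot X>z).\tag{1}$$

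So $A_X$ is PSD, and $S$ is a correlation matrix with nonnegative entries. Any two centered indicators satisfy

$$|\mathbb E ff'|\le\min(\mathbb Ef^2,\mathbb Ef'^2).\tag{2}$$

By (1), $A_X=\sqrt{2\pi}\,T_XT_X^*$, where $T_X$ has kernel $f_{g,z}$ and $|T_X-T_Y|^2\le\mathbb E|X-Y|$. Hence $R$ and the spread are continuous under $L^1$ convergence. In Theorems 2 and 3 we may therefore take $Y$ to be finitely supported, so that its operators are matrices.

**Tables.** We identify a table with its empirical law. The distance correlations of a growing i.i.d. sample converge almost surely to those of its law (Székely et al., 2007). Our statements about laws thus also describe large tables.

## 3 Method

### 3.1 Approach

The matrix $R$ need not be PSD, so it is not always a valid seed (see Appendix E). The matrix $S$ is always valid, but it underestimates $R$ by as much as $1/4$. We correct for this by moving $S$ towards the all-ones matrix $J$.

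> **Synthesis protocol**
>
> 1. **Input:** private estimates $\widehat R_{ij}\in[0,1]$, a dimension $d$ and a weight $a\in(0,1)$.
> 2. **Projection:** among correlation matrices with nonnegative entries, choose $S'$ minimizing $\max_{i,j}|S'_{ij}-\widehat R_{ij}^2|$.
> 3. **Seed:** set $\Gamma=aJ+(1-a)S'$.
> 4. **Output:** for each record, draw $d$ independent vectors from $N(0,\Gamma)$. Let $Y_i\in\mathbb R^d$ consist of their $i$th coordinates.

The output inherits the differential privacy guarantee of $\widehat R$.

### 3.2 Utility results

**Theorem 1 (Error bound).** *Suppose that $\max_{i,j}|\widehat R_{ij}-R_{ij}(X)|\le\gamma$. With $a=\alpha$, the protocol satisfies*

$$\operatorname{err}(X,Y)\le\alpha+4\gamma+C/d .$$

*With $d=1$ and $a=0.182$, it satisfies $\operatorname{err}(X,Y)\le0.182+4\gamma$.*

*Proof.* See Appendix A. ∎

### 3.3 Lower bounds

**Theorem 2 (Dimension barrier).** *Let $1\le d\le D$ and $\delta=(d/D)^{1/5}$. There are jointly Gaussian $X_1,\dots,X_m$, each with law $N(0,I_D)$ and with $m\le(3/\delta)^{2D^2/\delta^2}$, such that all $\mathbb R^d$-valued $Y_1,\dots,Y_m$ satisfy*

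$$\operatorname{err}(X,Y)\ge\alpha-C\delta .$$

*Proof.* The full proof is in Appendices B–D. It has three steps.

First, the operators of any $d$-dimensional data split approximately into blocks whose traces have $\ell^2$ norm $O(\sqrt d)$. Heavy tails can create arbitrarily many blocks.

Second, a random PSD matrix of small trace cannot be close to a sum of many small independent centered terms. We prove an inequality that measures the shortfall.

Third, we index the parties by $D$-dimensional subspaces. Symmetry then makes the leading nonconstant part of every block such a sum. ∎

Let $\mathcal E(d,D)$ be the best error attainable in dimension $d$, in the worst case over all $m$ and all $D$-dimensional data. Theorems 1 and 2 give

$$\alpha-C(d/D)^{1/5}\ \le\ \mathcal E(d,D)\ \le\ \alpha+C/d .$$

So $\mathcal E(d,D)=\alpha+o(1)$ throughout the range $1\ll d\ll D$, although $\mathcal E(D,D)=0$.

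The lower bound covers the distance correlations of any released $d$-dimensional features, linear or not. It also covers synthetic tables of any dimension with at most $d+1$ rows, since $d+1$ points lie in a $d$-dimensional affine space.

The remaining results concern scalar attributes, the usual setting for copulas.

**Theorem 3 (Fixed margins).** *For every $T<\infty$ and $\eta<\alpha$ there are finitely supported scalar attributes $X_1,\dots,X_m$ such that $\operatorname{err}(X,Y)>\eta$ whenever every $Y_i$ has spread at most $T$. The dimensions and the joint law of the $Y_i$ are unrestricted.*

*Proof.* See Appendix E.1. ∎

In particular, the best guarantee for scalar attributes and scalar Gaussian margins lies between $0.146$ and $0.182$.

**Theorem 4 (True margins).** *For every $m\ge3$ there are finitely supported scalar attributes $X_1,\dots,X_m$ with a common margin $\mu$ such that every Gaussian copula with margins $\mu$ satisfies*

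$$\operatorname{err}(X,Y)\ge\frac12-\frac1{\sqrt{m-1}} .$$

*Conversely, for any common margin, error at most $1/2$ is attained by a seed that depends only on that margin.*

*Proof.* See Appendix E.2. ∎

## 4 Computational complexity

The protocol solves one semidefinite program over $m\times m$ matrices and factors $\Gamma$ once. Each record then costs $O(dm^2)$ operations. Solving the program to additive accuracy $\gamma'$ adds at most $\gamma'$ to the bounds of Theorem 1. The lower bounds allow unlimited computation and full access to the data.

## 5 Conclusion

In the worst case, measuring distance correlations does not help a Gaussian copula that keeps a common true margin. Gaussian margins and a corrected seed give a uniform guarantee, which tends to $(2-\sqrt2)/4$ as the output dimension grows. No synthesizer improves on that constant unless it retains a constant fraction of the input dimension.

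## 6 Future work

We have not determined the optimal error at a fixed $d$, in particular at $d=1$. Theorem 2 uses exponentially many parties. In terms of $m$, it shows that a fixed error $\eta<\alpha$ needs dimension at least $c_\eta\sqrt{\log m}$, and the true growth may be faster. The margins in Theorems 3 and 4 are very skewed, and the optimal errors for light-tailed scalar attributes remain open.

## A Proof of the error bound

It is known that distance correlation linearizes in high dimension (Székely and Rizzo, 2013; Dueck et al., 2014). We include the form that we need.

**Lemma 1.** *Let $X,Y$ be jointly Gaussian, each with law $N(0,I_d)$, and let $K=\mathbb EXY^\top$. Then $\big|R^2(X,Y)-|K|^2/d\big|\le C/d$.*

*Proof.* We may assume that $d$ is large. Write $|X-X'|^2=2d+W$, so that $\mathbb EW^4\le Cd^2$. For $b>0$ and $w\ge-b$,

$$\Big|\sqrt{b+w}-\sqrt b-\frac{w}{2\sqrt b}\Big|\le\frac{w^2}{2b^{3/2}} .$$

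Double centering is an orthogonal projection in $L^2$. Hence $a_X=X\cdot X'/\sqrt{2d}+r$ with $\mathbb Er^2\le C/d$.

Every Hermite term of $a_X$ has positive degree in both arguments. Its part of degree at most two is therefore bilinear, and by rotation invariance it equals $c\,X\cdot X'$. The remaining part has squared norm at most $C/d$, and $c^2d=1/2+O(d^{-1/2})$.

The same decomposition holds for $a_Y$, and Gaussian chaoses of different degrees are orthogonal. Thus $\Omega(X,Y)=c^2|K|^2+O(1/d)$ and $\Omega(X,X)=\Omega(Y,Y)=c^2d+O(1/d)$. ∎

*Proof of Theorem 1.* The matrix $S(X)$ is feasible in step 2 with objective at most $2\gamma$. So $|S'_{ij}-S_{ij}(X)|\le4\gamma$.

Take $a=\alpha$. Since $\Gamma_{ij}\ge\alpha$, Lemma 1 gives $|R_{ij}(Y)-\Gamma_{ij}|\le C/d$. For $x\in[0,1]$,

$$-\alpha=\alpha-\frac1{4\beta}\le\alpha+\beta x^2-x\le\alpha .$$

Taking $x=R_{ij}(X)$ proves the first claim.

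For $d=1$, Theorem 7 of Székely et al. (2007) gives $0.89|\rho|\le R\le|\rho|$ for a bivariate normal law with correlation $\rho$. The protocol therefore overestimates by at most $a+4\gamma$. It underestimates by at most

$$\max_x\{x-0.89(a+(1-a)x^2)\}+4\gamma=\frac1{3.56(1-a)}-0.89a+4\gamma .$$

At $a=0.182$ this is less than $0.182+4\gamma$. ∎

## B Decomposition of low-dimensional data

The next lemma uses the four-point form of distance variance (Lyons, 2013; Janson, 2019).

**Lemma 2.** *Let $X\in\mathbb R^d$ be finitely supported with $|A_X|=1$. After a translation, $X=X_{\rm in}+X_{\rm out}$, where the two summands are never both nonzero and*

$$|X_{\rm in}|\le C\sqrt d,\qquad\mathbb E\min(|X_{\rm out}|,|X'_{\rm out}|)^2\le C .$$

*Proof.* Let $B$ be a closed ball of least radius $\rho$ among those of mass at least $1/2$, and translate its center to $0$. Put $E=\{|X|\le16\rho\}$, $X_{\rm in}=X\mathbf 1_E$ and $X_{\rm out}=X-X_{\rm in}$.

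*The outer part.* Take independent copies $X^1,\dots,X^4$ and set

$$Q=|X^1-X^3|+|X^2-X^4|-|X^1-X^2|-|X^3-X^4| .$$

This is a signed sum of four orthogonal copies of $a_X$, so $\mathbb EQ^2=4$.

Let $V=\min(|X^1_{\rm out}|,|X^2_{\rm out}|)$. When $V>0$, let $\phi$ be the angle between $X^1$ and $X^2$. Then

$$|X^1|+|X^2|-|X^1-X^2|=\frac{2|X^1||X^2|(1+\cos\phi)}{|X^1|+|X^2|+|X^1-X^2|}\ge\frac V2(1+\cos\phi).$$

If also $X^3,X^4\in B$, then $Q\ge V(1+\cos\phi)/2-4\rho\ge V/4+(V/2)\cos\phi$. Moreover,

$$\mathbb E[V^2\cos\phi]=\int_0^\infty2z\,\Big|\mathbb E\Big[\mathbf 1_{|X_{\rm out}|>z}\frac X{|X|}\Big]\Big|^2dz\ge0 .$$

Let $p=\mathbb P(X\in B)\ge1/2$. By Cauchy–Schwarz,

$$p^2\,\mathbb EV^2/4\le\mathbb E[QV\mathbf 1_{X^3,X^4\in B}]\le2p\,(\mathbb EV^2)^{1/2}.$$

Thus $\mathbb EV^2\le256$.

*The inner part.* We must show that $\rho\le C\sqrt d$. If $\mathbb P(E^c)\ge1/4$, then $\mathbb EV^2\ge16\rho^2$ and so $\rho\le4$. Assume instead that $\mathbb P(E)>3/4$ and $\rho>0$.

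Put $W=(X-\mathbb E[X\mid E])\mathbf 1_E$ and $\Sigma=\mathbb EWW^\top$. Then $\mathbb EW=0$ and $|W|\le32\rho$. By minimality, every open ball of radius $\rho$ has mass less than $1/2$. Hence $\operatorname{tr}\Sigma\ge\rho^2/4$.

The kernel $W\cdot W'$ is doubly centered, has $L^2$ norm $|\Sigma|$, and vanishes unless both copies lie in $E$. Using $|x|=\pi^{-1/2}\int_0^\infty(1-e^{-|x|^2/s^2})\,ds$, we get

$$|\Sigma|\ge\mathbb E[a_X\,W\cdot W']=\pi^{-1/2}\int_0^\infty\mathbb E\big[e^{-|W-W'|^2/s^2}\,W\cdot W'\big]\,ds .$$

Expand the factor $e^{2W\cdot W'/s^2}$ in a power series. Each term contributes a positive multiple of $|\mathbb E\,e^{-|W|^2/s^2}W^{\otimes n}|^2$ for some $n$. Keep only $n=2$ and $s\ge32\rho$, where $\mathbb E\,e^{-|W|^2/s^2}WW^\top\succeq e^{-1}\Sigma$. This gives

$$|\Sigma|\ge\pi^{-1/2}\int_{32\rho}^\infty\frac{2e^{-2}}{s^2}|\Sigma|^2\,ds\ge\frac{|\Sigma|^2}{C\rho}.$$

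Therefore $\rho^2/4\le\sqrt d\,|\Sigma|\le C\sqrt d\,\rho$. ∎

**Lemma 3 (Decomposition).** *Let $Y_1,\dots,Y_m\in\mathbb R^d$ be finitely supported, and let $L\ge1$ be an integer. There are PSD matrices $F_{i,b}$, with $b$ in a finite set, such that for all $i,j$,*

$$0\le S_{ij}(Y)-\sum_b\operatorname{tr}(F_{i,b}F_{j,b})\le\frac CL,\qquad\sum_b(\operatorname{tr}F_{i,b})^2\le C(d+L).$$

*Proof.* Scale each $Y_i$ so that $|A_{Y_i}|=1$, and translate it as in Lemma 2. For $k\ge0$, let $A_{i,k}$ be the part of the integral (1) on which $2^{-k-1}<\mathbb Ef_{g,z}^2\le2^{-k}$. Only finitely many of these are nonzero. Put $w_{i,k}=\operatorname{tr}A_{i,k}$. By (2),

$$0\le\operatorname{tr}(A_{i,k}A_{j,l})\le2^{1-|k-l|}\,w_{i,k}w_{j,l}.\tag{3}$$

*Bounding the traces.* Drop the index $i$. If $(g,z)$ contributes to $A_k$, then $\mathbb P(|g\cdot Y|\ge|z|)>2^{-k-1}$. The corresponding probability for $Y_{\rm in}$ or for $Y_{\rm out}$ then exceeds $2^{-k-2}$.

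In the first case, Chebyshev's inequality gives $|z|\le2^{k/2+1}(\mathbb E(g\cdot Y_{\rm in})^2)^{1/2}$. The mean of this bound over $g$ is at most $C2^{k/2}\sqrt d$.

In the second case, put $\pi_g(z)=\mathbb P(|g\cdot Y_{\rm out}|\ge z)$. Then $|z|\le q_k(g):=\sup\{z\ge0:\pi_g(z)>2^{-k-2}\}$. Summing a geometric series,

$$\sum_k4^{-k}q_k(g)^2\le C\int_0^\infty2z\,\pi_g(z)^2\,dz=C\,\mathbb E\min(|g\cdot Y_{\rm out}|,|g\cdot Y'_{\rm out}|)^2 .$$

The mean of a minimum is at most the minimum of the means. So by Lemma 2, the mean of the right side over $g$ is at most $C$. With $u_k=2^{-k}\mathbb E_gq_k(g)$, we conclude that

$$w_k\le C(\sqrt d\,2^{-k/2}+u_k),\qquad\sum_ku_k^2\le C.\tag{4}$$

Define $v_k=2^{-(d-k)_+/2}w_k$. Then $\sum_kv_k^2\le C(1+d^22^{-d})\le C$.

*Forming the blocks.* For each shift $\sigma\in\{0,\dots,L-1\}$, cut the nonnegative integers into intervals just after $d+\sigma,\ d+\sigma+L,\ d+\sigma+2L,\dots$. A block $b$ is a shift together with one of its intervals $I$. Set $F_{i,b}=L^{-1/2}\sum_{k\in I}A_{i,k}$.

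Two indices $k,l$ are separated by at most $|k-l|$ shifts, and by none if both are at most $d$. If one exceeds $d$, then $(d-k)_++(d-l)_+\le|k-l|$. So (3) and Cauchy–Schwarz give

$$0\le S_{ij}(Y)-\sum_b\operatorname{tr}(F_{i,b}F_{j,b})\le\frac2L\sum_{k,l}|k-l|\,2^{-|k-l|/2}v_{i,k}v_{j,l}\le\frac CL .$$

For each shift, (4) bounds $\sum_{k\in I}w_k$ on the first interval by $C\sqrt{d+L}$. The other intervals satisfy $\sum_I(\sum_{k\in I}w_k)^2\le L\sum_{k>d}v_k^2\le CL$. Averaging over the shifts proves the trace bound. ∎

## C An inequality for random PSD matrices

For random symmetric matrices write $\langle F,G\rangle=\mathbb E\operatorname{tr}(FG)$ and $\|F\|^2=\langle F,F\rangle$. Let $M_+$ denote the positive part of a symmetric matrix $M$.

Step 3 below is Lindeberg's replacement argument, as in Mossel et al. (2010). Qin and Yao (2021) and Dong et al. (2024) applied it to the distance from the PSD cone.

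**Lemma 4.** *Let $F$ be a square-integrable random PSD matrix. Let $\Lambda=\sum_kZ_k$ be a finite sum of independent centered symmetric matrices. Suppose that, for some $\tau>0$ and $\kappa\ge1$,*

$$\langle F,\Lambda\rangle=\|\Lambda\|^2,\qquad\|Z_k\|^2\le\tau\|F\|^2,\qquad\mathbb E|Z_k|^4\le\kappa\|Z_k\|^4 .$$

*Then for every $\lambda>0$,*

$$\|\Lambda\|^2\le\alpha\|F\|^2+\theta\,|\mathbb EF|^2+\frac{C\kappa\sqrt\tau}{\lambda}\|F\|^2+2\lambda\|F\|\,\mathbb E\operatorname{tr}F .$$

*Proof.* We may assume that $\|F\|>0$. Note that $\|\Lambda\|\le\|F\|$.

*Step 1: Gaussian space.* Let $H$ be a square-integrable PSD function of a standard Gaussian vector $g$, with Hermite components $H_n$. Let $g'$ have correlation $-s$ with $g$, where $s=\alpha/\beta$. Then

$$0\le\mathbb E\operatorname{tr}\big(H(g)H(g')\big)=\sum_n(-s)^n\|H_n\|^2\le\|H_0\|^2-s\|H_1\|^2+s^2\big(\|H\|^2-\|H_0\|^2-\|H_1\|^2\big).$$

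Rearranging gives

$$\|H_1\|^2\le\alpha\|H\|^2+\theta\,|\mathbb EH|^2.\tag{5}$$

*Step 2: duality.* Let $\Lambda'=\sum_kZ'_k$, where the $Z'_k$ are independent centered Gaussians with the covariances of the $Z_k$. Choose a deterministic symmetric $M$ minimizing

$$\Psi(M)=\alpha^{-1}\|(\Lambda'-M)_+\|^2+\theta^{-1}|M|^2 .$$

Put $H=(\Lambda'-M)_+/\alpha$. The gradient of $N\mapsto|N_+|^2$ is $2N_+$, so $M=\theta\,\mathbb EH$. Consequently

$$\Psi(M)=\alpha\|H\|^2+\theta|\mathbb EH|^2=\langle H,\Lambda'-M\rangle+\langle H,M\rangle=\langle H_1,\Lambda'\rangle .$$

By (5), the last expression is at most $\Psi(M)^{1/2}\|\Lambda'\|$. Hence $\Psi(M)\le\|\Lambda'\|^2=\|\Lambda\|^2$.

*Step 3: replacement.* Let $h=\lambda\|F\|$. Fix a smooth probability density $p$ supported in $[0,1]$, and set $\varphi(x)=\int(x-hu)_+^2\,p(u)\,du$. Then $(x-h)_+^2\le\varphi(x)\le x_+^2$. Also

$$\varphi'''(x)=\frac2h\,p(x/h)=\int e^{iux}\nu(u)\,du,\qquad\int|\nu|\le C/h .$$

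Up to a quadratic polynomial, $\varphi(x)$ equals $\int(e^{iux}-1-iux+u^2x^2/2)(iu)^{-3}\nu(u)\,du$.

For symmetric $N$ and $K$, Duhamel's formula bounds the third derivative of $y\mapsto\operatorname{tr}e^{iu(N+yK)}$ by $|u|^3|K|^3$. So the third derivative of $y\mapsto\operatorname{tr}\varphi(N+yK)$ is at most $C|K|^3/h$ in absolute value.

Replace the $Z_k$ by the $Z_k'$ one at a time. The Taylor terms of order at most two have equal means. Therefore

$$\mathbb E\operatorname{tr}\varphi(\Lambda-M)-\mathbb E\operatorname{tr}\varphi(\Lambda'-M)\le\frac Ch\sum_k\mathbb E\big(|Z_k|^3+|Z_k'|^3\big)\le\frac{C\kappa\sqrt\tau}{h}\|F\|^3 .$$

It follows that

$$\|(\Lambda-M-hI)_+\|^2\le\|(\Lambda'-M)_+\|^2+C\kappa\sqrt\tau\,\|F\|^2/\lambda.\tag{6}$$

*Step 4: positivity of $F$.* Since $F$ is PSD, $\langle F,N\rangle\le\langle F,N_+\rangle$ for every symmetric $N$. Hence

$$\begin{aligned}2\|\Lambda\|^2&=2\langle F,\Lambda-M-hI\rangle+2\langle\mathbb EF,M\rangle+2h\,\mathbb E\operatorname{tr}F\\&\le\alpha\|F\|^2+\alpha^{-1}\|(\Lambda-M-hI)_+\|^2+\theta|\mathbb EF|^2+\theta^{-1}|M|^2+2h\,\mathbb E\operatorname{tr}F .\end{aligned}$$

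Apply (6) and $\Psi(M)\le\|\Lambda\|^2$, then subtract $\|\Lambda\|^2$. ∎

## D Proof of the dimension barrier

We test the synthetic data on pairs of parties whose true correlation is near $0$ or near $4\alpha$. Analysing noise-correlated pairs by their low-degree weights is a standard method in hardness of approximation (Khot et al., 2007).

**Lemma 5.** *Let $i,j,j'$ be random parties and $0<\zeta\le1$. Suppose that $\mathbb ER_{ij}(X)\le\zeta$ and $\mathbb E|R_{ij'}(X)-4\alpha|\le\zeta$. Suppose also that $a_0,a_1\ge0$ satisfy*

$$a_0\le\mathbb ES_{ij}(Y),\qquad a_1\le\alpha+\theta a_0+\zeta,\qquad\mathbb ES_{ij'}(Y)\le a_0+ta_1+t^2(1-a_0-a_1)+\zeta .$$

*Then $\operatorname{err}(X,Y)\ge\alpha-C\zeta$.*

*Proof.* Let $\eta=\operatorname{err}(X,Y)$ and assume that $\eta\le\alpha$. Then $a_0\le\alpha^2+C\zeta$. Hence $a_1\le\alpha+\theta\alpha^2+C\zeta=2\alpha\beta+C\zeta$.

The bound on $\mathbb ES_{ij'}(Y)$ is increasing in $a_0$ and $a_1$, and $\beta t=2\alpha$. Therefore

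$$(4\alpha-\eta)^2-C\zeta\le\mathbb ES_{ij'}(Y)\le(\alpha+\beta t)^2+C\zeta=9\alpha^2+C\zeta .$$

Finally, $(4\alpha-\eta)^2-9\alpha^2\ge6\alpha(\alpha-\eta)$. ∎

*Proof of Theorem 2.* We may assume that $\delta$ is smaller than a suitable absolute constant, since otherwise the bound is trivial.

**The data.** Put $N=\lceil D/\delta^2\rceil$. Let $U_1,\dots,U_m$ be a maximal $\delta\sqrt D$-separated set of $N\times D$ matrices with orthonormal columns. A volume comparison gives $m\le(3/\delta)^{ND}$. Set

$$X_i=U_i^\top\xi,\qquad\xi\sim N(0,I_N),\qquad P_i=U_iU_i^\top .$$

By Lemma 1, $R_{ij}(X)=|P_iP_j|/\sqrt D+O(D^{-1/2})$.

**The random parties.** Let $G$ be a standard Gaussian $N\times D$ matrix, and let $P_G$ be the projection onto its column span. Let $i(G)$ be the first index with $|P_i-P_G|\le2\delta\sqrt D$. It exists by maximality, and it depends only on the span.

Let $G'$ be a copy of $G$ with entrywise correlation $\varrho\in\{0,4\alpha\}$. Each of

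$$G^\top G/N-I,\qquad G'^\top G'/N-I,\qquad G^\top G'/N-\varrho I$$

has mean squared norm at most $2D^2/N$. The frame $U=G(G^\top G)^{-1/2}$ satisfies $|U-G/\sqrt N|\le|G^\top G/N-I|$, and the same holds for the frame $U'$ of $G'$. We have

$$U^\top U'-\frac{G^\top G'}N=\Big(U-\frac G{\sqrt N}\Big)^{\!\top}U'+\frac{G^\top}{\sqrt N}\Big(U'-\frac{G'}{\sqrt N}\Big).$$

Since $\mathbb E\|G\|_{\rm op}^2\le CN$, Cauchy–Schwarz gives $\mathbb E|U^\top U'-\varrho I|\le CD/\sqrt N\le C\delta\sqrt D$. Also $|P_GP_{G'}|=|U^\top U'|$ and $D^{-1/2}\le\delta$. Therefore

$$\mathbb E\,|R_{i(G)\,i(G')}(X)-\varrho|\le C\delta.\tag{7}$$

**The synthetic data.** Apply Lemma 3 with $L=\lceil1/\delta\rceil$, and put $F_b(G)=F_{i(G),b}$. Then

$$\sum_b\|F_b\|^2\le1,\qquad\sum_b(\mathbb E\operatorname{tr}F_b)^2\le CdL .$$

Each $F_b$ is unchanged when the columns $g_1,\dots,g_D$ of $G$ are permuted or individually negated. Its Hermite components of odd degree therefore vanish. Its component of degree two has the form

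$$\Lambda_b=\sum_{k=1}^DZ_b(g_k),$$

where $Z_b$ is a single centered quadratic polynomial with matrix coefficients. In particular, $\|Z_b\|^2\le\|F_b\|^2/D$.

By Gaussian hypercontractivity, the $L^4$ norm of a scalar quadratic is at most three times its $L^2$ norm (O'Donnell, 2014). Minkowski's inequality then gives $\mathbb E|Z_b|^4\le81\|Z_b\|^4$.

Put $a_0=\sum_b|\mathbb EF_b|^2$ and $a_1=\sum_b\|\Lambda_b\|^2$. Apply Lemma 4 to every block with $\tau=1/D$, $\kappa=81$ and $\lambda=(DdL)^{-1/4}$. Summing and using Cauchy–Schwarz,

$$a_1\le\alpha+\theta a_0+C(dL/D)^{1/4}\le\alpha+\theta a_0+C\delta .$$

For $\varrho=0$, Lemma 3 gives $a_0\le\mathbb ES_{i(G)\,i(G')}(Y)$. For $\varrho=4\alpha$, the Hermite component of degree $2n$ has correlation $\varrho^{2n}=t^n$. So Lemma 3 gives

$$\mathbb ES_{i(G)\,i(G')}(Y)\le a_0+ta_1+t^2(1-a_0-a_1)+C\delta .$$

Together with (7), these are the hypotheses of Lemma 5 with $\zeta=C\delta$. ∎

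## E Proofs for scalar attributes

Fix integers $B$ and $q$. Let $p_1>\dots>p_B>p_{B+1}=0$, and consider any limit in which $p_1\to0$ and every ratio $p_{b+1}/p_b\to0$. Let $\mu$ put mass $p_b-p_{b+1}$ at $1/p_b$ for $1\le b\le B$, and the remaining mass at $0$.

**Lemma 6.** *Uniformly over all pairs $V,W$ with both margins equal to $\mu$,*

$$R^2(V,W)=\frac1B\sum_{b=1}^Bc_b^2+o(1),\qquad c_b=\frac{\mathbb P(V\ge1/p_b,\ W\ge1/p_b)}{p_b}.$$

*Proof.* Let $f_b$ be the centered indicator of $\{V\ge1/p_b\}$, and let $\hat f_b$ be its normalization in $L^2$. With the convention $1/p_0=0$, formula (1) becomes

$$A_V=2\sum_b\Big(\frac1{p_b}-\frac1{p_{b-1}}\Big)f_b\otimes f_b=2\sum_b(1+o(1))\,\hat f_b\otimes\hat f_b .$$

The same holds for $W$. By (2), normalized indicators at different levels have inner product $o(1)$. Those of $V$ and $W$ at level $b$ have inner product $(c_b-p_b)/(1-p_b)$. ∎

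Choose disjoint events $E_{b,a}$, for $b\in[B]$ and $a\in[q]$, with $\mathbb P(E_{b,a})=p_b-p_{b+1}$. For each word $x\in[q]^B$, the attribute

$$X_x=\sum_b\mathbf 1_{E_{b,x_b}}/p_b$$

has law $\mu$. Lemma 6 gives

$$S_{xy}(X)=\frac{\#\{b:x_b=y_b\}}B+o(1).\tag{8}$$

For $q=B=2$, the $4\times4$ matrix $R(X)$ has an eigenvalue tending to $1-\sqrt2$. So $R$ itself can fail to be a valid seed.

### E.1 Proof of Theorem 3

Fix a small $\zeta>0$. We choose $q$ large, then $\tau$ small, then $B$ large, and finally the $p_b$. There is one party for each word in $[q]^B$. Put $F(x)=A_{Y_x}/|A_{Y_x}|$, so that $|F(x)|=1$ and $\operatorname{tr}F(x)\le T$.

Consider the uniform law on a subcube obtained by fixing some coordinates. For a free coordinate $k$, let $Z_k=\mathbb E[F\mid x_k]-\mathbb EF$. If $\|Z_k\|^2>\tau$, then fixing $x_k$ to a suitable value increases $|\mathbb EF|^2$ by more than $\tau$. Since $|\mathbb EF|\le1$, we reach a subcube with at most $1/\tau$ fixed coordinates on which every $\|Z_k\|^2\le\tau$.

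On this subcube put $a_0=|\mathbb EF|^2$ and $a_1=\sum_k\|Z_k\|^2$. Each $Z_k$ is a function of a uniform element of $[q]$, so $\mathbb E|Z_k|^4\le q\|Z_k\|^4$. Lemma 4 with $\lambda=\tau^{1/4}$ gives

$$a_1\le\alpha+\theta a_0+C(q+T)\tau^{1/4}\le\alpha+\theta a_0+\zeta .$$

Let $x,y$ be independent uniform points of the subcube. Obtain $y'$ from $x$ by keeping each free coordinate with probability $t$ and resampling it otherwise. The Efron–Stein decomposition gives

$$\mathbb ES_{xy}(Y)=a_0,\qquad\mathbb ES_{xy'}(Y)\le a_0+ta_1+t^2(1-a_0-a_1).$$

As $B\to\infty$, the fractions of coordinates on which $x$ agrees with $y$ and with $y'$ concentrate at $1/q$ and $t+(1-t)/q$. This holds uniformly over the possible subcubes. By (8), our choices therefore ensure that $\mathbb ER_{xy}(X)\le\zeta$ and $\mathbb E|R_{xy'}(X)-4\alpha|\le\zeta$.

Lemma 5 gives $\operatorname{err}(X,Y)\ge\alpha-C\zeta$, which exceeds $\eta$ for small $\zeta$. ∎

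### E.2 Proof of Theorem 4

Let $\bar\Phi$ be the standard Gaussian tail function. Take jointly Gaussian standard variables $\xi,\xi'$, and put $\Delta^2=\mathbb E(\xi-\xi')^2$. As $z\to\infty$,

$$\mathbb P(\xi'>z\mid\xi>z)\longrightarrow\begin{cases}0&\text{if }z\Delta\to\infty,\\1&\text{if }z\Delta\to0.\end{cases}\tag{9}$$

These are the two extreme cases of the limit of Hüsler and Reiss (1989), and they can be checked directly. For the first, $\xi+\xi'$ has variance $4-\Delta^2$, so

$$\mathbb P(\xi+\xi'>2z)\le\bar\Phi\big(z(1+\Delta^2/8)\big)\le\bar\Phi(z)\,e^{-z^2\Delta^2/8}.$$

For the second, condition on $\xi>z$. Then $z(\xi-z)$ converges in law to a standard exponential variable. Also $z|\xi'-\xi|\le z\xi\Delta^2/2+z\Delta|g|$ for an independent standard Gaussian $g$, and this tends to zero in probability.

**Lower bound.** Take $B=m-1$, $q=2$ and $p_b=\bar\Phi(z^b)$, with $z\to\infty$. For $i=0,\dots,B$, let party $i$ hold the attribute whose word consists of $i$ twos followed by ones. By (8),

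$$R_{i,i+1}(X)\to\sqrt{1-1/B},\qquad R_{0,B}(X)\to0 .$$

A Gaussian copula with margins $\mu$ is specified by jointly Gaussian standard variables $\xi_0,\dots,\xi_B$. Almost surely, $Y_i\ge1/p_b$ exactly when $\xi_i>z^b$. Suppose that such copulas have error at most $\eta$ along a sequence $z\to\infty$.

Let $\Delta$ be the largest $L^2$ distance between consecutive $\xi_i$. Pass to a subsequence on which it is attained at a fixed pair $(i,i+1)$ and every $z^b\Delta$ converges in $[0,\infty]$. Suppose that exactly $j$ of these limits are zero. At most one further limit is finite, since consecutive terms have ratio $z$.

The $L^2$ distance between $\xi_0$ and $\xi_B$ is at most $B\Delta$. So (9) and Lemma 6 give

$$\limsup S_{i,i+1}(Y)\le\frac{j+1}B,\qquad\liminf S_{0,B}(Y)\ge\frac jB .$$

Adding the errors at these two pairs,

$$2\eta\ge\sqrt{1-\frac1B}-\sqrt{\frac{j+1}B}+\sqrt{\frac jB}\ge1-\frac1B-\frac1{\sqrt B}>1-\frac2{\sqrt B}.$$

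Thus for all large $z$, every seed has error at least $1/2-1/\sqrt B$.

**Upper bound.** Take the seed with all off-diagonal entries equal to $\rho\in[0,1]$. The resulting distance correlation is the same for all pairs and is continuous in $\rho$, by the $L^1$ continuity of Section 2. It equals $0$ at $\rho=0$ and $1$ at $\rho=1$. At some $\rho$ it equals $1/2$, and that seed has error at most $1/2$. ∎
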